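# Hidden-state geometry determines the variance, tails and maximum of expert load at initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Hayou and Nalisnick bound the variance of expert usage under a random Gaussian top-$k$ router in terms of $\sqrt\tau$, where $\tau$ is the top eigenvalue of the second-moment matrix of the normalized hidden states. Known Gaussian inequalities remove the square root and add exponential tails, but they treat every batch as the worst batch with that value of $\tau$. We prove two-sided estimates for each individual batch, assuming only that a token selects at most a third of the $E$ experts. We determine the variance $V$ of an expert's load up to absolute constants. We then show that the centered log-Laplace transform of the load is $\lambda^2V/2+O(\tau|\lambda|^3V)$ for $|\lambda|\le c/\tau$, with an error of optimal order. This gives Bernstein's inequality with the true variance and a matching lower bound on the tails. When $E\to\infty$ and $V\gg\tau^2\log^3E$, the busiest expert exceeds the mean load by $(1+o(1))\sqrt{2V\log E}$.

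## 1. Introduction

The geometry of hidden states governs which experts a Mixture of Experts (MoE) router selects [13], and a direction shared by all tokens creates a preference that load balancing has to cancel [6]. For a router at random initialization, Wang, Hayou and Nalisnick [12, Prop. 1] quantify this with an upper bound on the variance of expert usage. They use it to argue that depth scaling improves balance.

An upper bound on the variance leaves open which batches really are unbalanced, and how much capacity the busiest expert needs. In this paper we address both questions with matching upper and lower estimates. The idea is that top-$k$ selection is *monotone*: raising an expert's logit can only help that expert, and raising a rival's logit can only hurt it. Monotonicity lets us control the conditional variance of the load as the router is gradually revealed, although selection is discontinuous and the tokens are arbitrarily correlated.

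All results concern initialization. We report no experiments and do not optimize constants.

### 1.1. Expert load under a random router

Top-$k$ selection ignores the length of a hidden state, so let $h_1,\dots,h_N\in\mathbb R^d$ be fixed unit vectors. If the hidden states are random and independent of the router, condition on them. Write $\operatorname{avg}_i=N^{-1}\sum_i$ and $\operatorname{avg}_{ij}=N^{-2}\sum_{i,j}$, with the diagonal included. Define

$$\rho_{ij}=\langle h_i,h_j\rangle,\qquad \bar\rho=\operatorname{avg}_{ij}\rho_{ij}\ge0,\qquad M=\operatorname{avg}_i h_ih_i^\top,\qquad \tau=\|M\|_{\rm op}.$$

The scale of the router is also irrelevant, so let $P\in\mathbb R^{E\times d}$ have i.i.d. standard Gaussian entries. Ties between logits are broken by index. The *load* of expert $e$ is the fraction of tokens that select it:

$$S_e=\operatorname{avg}_i\mathbf 1[e\in\operatorname{TopK}(Ph_i)],\qquad \mathbb ES_e=p:=k/E,\qquad V:=\operatorname{Var}(S_e).$$

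The usage frequency of [12] is $u_e=S_e/k$. Throughout, $c$ and $C$ are positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants. None of them depends on $N,d,E,k$ or the hidden states.

### 1.2. Known inequalities describe only the worst batch

In this notation, the result of [12] is

$$V\le p(1-p)\big(1/N+\sqrt\tau\big).\tag{1}$$

The literature already implies more. The Hermite argument of Guo and Zhang [5] gives $V\le p(1-p)\tau$. The Gaussian Brascamp–Lieb inequality, in the form of Chen, Dafnis and Paouris [3, Thm. 1], gives $\mathbb E\prod_ig_i(Ph_i)\le\prod_i\|g_i(Ph_i)\|_{N\tau}$ for nonnegative $g_i$. Hence

$$\mathbb E\exp(\lambda S_e)\le\big(1-p+p\exp(\lambda\tau)\big)^{1/\tau}.\tag{2}$$

Both bounds are equalities for orthonormal tokens, and they are the strongest earlier bounds we know for this problem. Both use $p(1-p)\tau$ as the variance, which can exceed $V$ by an arbitrarily large factor.

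Other related results assume more structure. Adamczak and Wolff [1] prove refined tails for smooth functions. Zou and Vershynin [14] allow discontinuous functions, with a subgaussian bound that depends on the condition number of the covariance. The normal approximation bounds of [9] and the moderate deviations of [11] concern stationary Gaussian processes.

## 2. Expert load concentrates according to its true variance

Put $\Lambda=\log(E/k)$. For $r\in[0,1]$, let $\Psi(r)$ be the probability that two standard normal variables with correlation $r$ both exceed their upper $p$-quantile. Thus $\Psi(0)=p^2$ and $\Psi(1)=p$.

**Theorem 1 (Two-sided estimates for expert load; proof in App. A).** *Let $E\ge3k$. For every batch of hidden states,*

$$V\;\asymp\;p^2\Lambda\,\bar\rho\;+\;\operatorname{avg}_{ij}\,\min\{1,\Lambda^2\rho_{ij}^2\}\,\Psi(|\rho_{ij}|),\tag{3}$$

*and for every real $\lambda$ with $|\lambda|\le c/\tau$,*

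$$\boxed{\;\Big|\log\mathbb E\exp\big(\lambda(S_e-p)\big)-\tfrac12\lambda^2V\Big|\;\le\;C\,\tau\,|\lambda|^3\,V.\;}\tag{4}$$

Estimate (4) is the classical one for a sum of independent variables bounded by $\tau$ with total variance $V$. It follows from a general inequality.

**Theorem 2 (Monotone functions of correlated Gaussians; proof in App. B).** *Let $f:\mathbb R^E\to[0,1]$ be Borel, nondecreasing in some of its coordinates and nonincreasing in the rest. Let $S=\operatorname{avg}_if(Ph_i)$ have mean $p$ and variance $V$. For $|\lambda|\le c/\tau$,*

$$\Big|\log\mathbb E\exp\big(\lambda(S-p)\big)-\tfrac12\lambda^2V\Big|\le C\tau|\lambda|^3\big(V+p^2\|M\|_F^2\big).\tag{5}$$

Theorem 2 covers every $k<E$. After normalization it also covers the total load of a group of experts, such as those placed on one device. The proof uses a Brownian interpolation, as in Lehec's proof of the Brascamp–Lieb inequality [7] and Eldan's work on correlations of monotone functions [4]. The new ingredient is a supermartingale attached to each pair of tokens (Lemma 4).

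**Size of the improvement.** Suppose all distinct tokens have cosine $r\in(0,1/\Lambda]$, and $N\ge1/(pr^2)$. Then $\tau\asymp r$, and $\Psi(r)\asymp p^2$ by App. A. The resulting orders for the relative variance $V/p^2=E^2\operatorname{Var}(u_e)$ are as follows.

| Batch | Upper bound (1) | Upper bound from (2) | True order, by (3) |
|---|---|---|---|
| Common cosine $r$ | $(E/k)\sqrt r$ | $(E/k)\,r$ | $r\log(E/k)$ |
| The same, with half the tokens negated | $(E/k)\sqrt r$ | $(E/k)\,r$ | $r^2\log^2(E/k)$ |

For a general batch, (3) gives $V/p^2\ge c\bar\rho\log(E/k)$. The average cosine is the quantity that depth scaling is argued to reduce in [12]. Making it small compared with $1/\log(E/k)$ is therefore *necessary* for a small relative variance.

**Sharpness.** For orthonormal tokens, $NS_e$ is binomial, $\tau=1/N$, and the third cumulant of $S_e$ is $(1-2p)\tau V$. The order of the error in (4) is thus optimal. Some restriction on $k/E$ is also needed: (4) is false for $E=2$, $k=1$ (App. C.2).

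## 3. Tails and the busiest expert

Let $\eta=\tau/\sqrt V$. In the limits below, $N,d,E,k$ and the hidden states may all vary.

**Corollary 3 (Tails and extreme loads; proof in App. C.1).** *Let $E\ge3k$. The following hold for either choice of sign.*

*(a) For every $x>0$,*
$$\Pr\big[\pm(S_e-p)\ge\sqrt{2Vx}+C\tau x\big]\le\exp(-x).$$

*(b) If $\eta\to0$, then $(S_e-p)/\sqrt V$ converges in law to $\mathcal N(0,1)$. If $x\to\infty$ and $\eta x\to0$, then*
$$\log\Pr\big[\pm(S_e-p)\ge x\sqrt V\big]=-(1+o(1))\,x^2/2.$$

*(c) If $E\to\infty$ and $\eta^2\log^3E\to0$, then*
$$\frac{\max_e\,\pm(S_e-p)}{\sqrt{2V\log E}}\longrightarrow1\quad\text{in probability.}$$

Take $x=\log(E/\delta)$ in (a). With probability at least $1-\delta$, a capacity of $N(p+\sqrt{2Vx}+C\tau x)$ tokens per expert drops no token. Part (c) shows that, in its regime, the square-root term is exact, including its constant. For orthonormal tokens and $k=1$ this is the heavily loaded balls-into-bins law [10].

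Inequality (2) remains useful for deviations much larger than $p$, where its exponent gains a logarithmic factor over (a). We do not claim that the power of $\log E$ assumed in (c) is optimal.

## Appendix A. Proof of Theorem 1

We prove (3) and then deduce (4) from Theorem 2. The notation $|\cdot|$ means the Euclidean norm for vectors and the Frobenius norm for matrices and tensors.

Let $\pi_n$ be the projection onto the $n$-th Hermite chaos. We use two standard facts. If $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, Mehler's formula gives

$$\mathbb E\,g(Z)g'(Z')=\sum_{n\ge0}\rho^n\langle\pi_ng,\pi_ng'\rangle.$$

For $0\le g\le1$ and $0\le r\le1$, hypercontractivity [8] gives

$$\sum_{n\ge0}r^n\|\pi_ng\|_2^2\le\|g\|_{1+r}^2\le(\mathbb Eg)^{2/(1+r)}.\tag{6}$$

**Part 1: Hermite expansion.** This part applies to any Borel $f:\mathbb R^E\to[0,1]$, with $p$ and $V$ the mean and variance of $\operatorname{avg}_if(Ph_i)$. Starting as in [12], set

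$$\alpha_n=\|\pi_nf\|_2^2,\qquad q(\rho)=\mathbb Ef(Z)f(Z')=\sum_{n\ge0}\alpha_n\rho^n,\qquad m_n=\operatorname{avg}_{ij}\rho_{ij}^n.$$

Here $\alpha_0=p^2$, $m_1=\bar\rho$ and $m_2=\|M\|_F^2$. Since $m_n=|\operatorname{avg}_ih_i^{\otimes n}|^2$, every term is nonnegative in

$$V=\sum_{n\ge1}\alpha_nm_n.\tag{7}$$

Because $q\ge0$,

$$p^2\le q(|\rho|)\le q(\rho)+q(-\rho)=2p^2+2\sum_{n\ge2\text{ even}}\alpha_n\rho^n.$$

Consequently, for every $a>0$,

$$\operatorname{avg}_{ij}\min\{1,a^2\rho_{ij}^2\}\,q(|\rho_{ij}|)\le2a^2p^2m_2+2V.\tag{8}$$

**Part 2: The first two coefficients.** Now let $f$ be the indicator that expert $e$ is selected. Almost everywhere, $f(Z)=\mathbf 1[Z_e>T]$, where $T$ is the $k$-th largest of the other $E-1$ coordinates.

Let $\varphi$ and $\bar\Phi=1-\Phi$ be the standard normal density and tail. The variable $\omega=\bar\Phi(T)$ has law $\operatorname{Beta}(k,E-k)$, so $\mathbb E\omega=p$ and $\mathbb E\omega^2\le2p^2$. Markov's inequality gives

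$$\Pr[\omega\le\tfrac65p]\ge\tfrac16,\qquad \Pr[\omega\le\tfrac p{12}]=\Pr[\operatorname{Bin}(E-1,\tfrac p{12})\ge k]\le\tfrac1{12}.$$

The event $\mathcal A=\{p/12<\omega\le6p/5\}$ therefore has probability at least $1/12$. Since $6p/5\le2/5$, on $\mathcal A$ we have $T\ge c\sqrt\Lambda$ and $\varphi(T)\ge T\omega\ge cp\sqrt\Lambda$. Hence

$$\mathbb E[f(Z)Z_e]=\mathbb E\varphi(T)\ge cp\sqrt\Lambda.$$

The density $g$ of $T$ satisfies $g(-t)/g(t)=(\bar\Phi(t)/\Phi(t))^{E-2k}$. This ratio is at most $1$ for $t>0$, and at most $2/3$ when $\bar\Phi(t)\le2/5$. Thus

$$\mathbb E[f(Z)(Z_e^2-1)]=\mathbb E[T\varphi(T)]=\int_0^\infty t\varphi(t)\big(g(t)-g(-t)\big)dt\ge\tfrac13\mathbb E[T\varphi(T)\mathbf 1_{\mathcal A}]\ge cp\Lambda.$$

Testing against these two Hermite polynomials shows that

$$\alpha_1\ge cp^2\Lambda,\qquad\alpha_2\ge cp^2\Lambda^2.\tag{9}$$

In the other direction, $\Lambda>1$, so (6) gives

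$$q(1/\Lambda)\le p^{2-2/\Lambda}\le8p^2,\qquad\text{and hence}\qquad\alpha_1\le8p^2\Lambda.\tag{10}$$

**Part 3: Replacing the random threshold.** Fix $r\in[0,1]$, let $Z,Z'$ have cross-covariance $rI$, and put

$$F(u,v)=\Pr[\bar\Phi(Z_e)\le u,\ \bar\Phi(Z'_e)\le v].$$

The function $F$ is nondecreasing and vanishes when either argument is zero. It is concave in each argument, because $\Pr[\bar\Phi(Z'_e)\le v\mid\bar\Phi(Z_e)=u]$ is nonincreasing in $u$. As $F(p,p)=\Psi(r)$,

$$\min\{1,\tfrac up\}\min\{1,\tfrac vp\}\,\Psi(r)\le F(u,v)\le(1+\tfrac up)(1+\tfrac vp)\,\Psi(r).$$

Let $\omega'$ be defined from $Z'$ as $\omega$ is from $Z$. Conditioning on the coordinates other than $e$ gives $q(r)=\mathbb EF(\omega,\omega')$.

The upper factor has expectation at most $5$, since $\mathbb E\omega\omega'\le2p^2$. By Mehler's formula and $r\ge0$, the lower factor has expectation at least $(\mathbb E\min\{1,\omega/p\})^2$. This is at least $1/4$, since $\min\{1,x\}\ge x-x^2/4$. We obtain

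$$\tfrac14\Psi(r)\le q(r)\le5\Psi(r).\tag{11}$$

**Combining.** We always have $\sum_{n\ge2}\alpha_n|\rho|^n\le q(|\rho|)$. When $|\rho|\le1/\Lambda$, (10) bounds the same sum by $\Lambda^2\rho^2q(1/\Lambda)\le8\Lambda^2\rho^2q(|\rho|)$. Together with (7), (10) and (11), this proves the upper bound in (3).

By (7) and (9), both $p^2\Lambda\bar\rho$ and $p^2\Lambda^2m_2$ are at most $CV$. The lower bound in (3) now follows from (8) with $a=\Lambda$ and (11).

Finally, $f$ is nondecreasing in coordinate $e$ and nonincreasing in the others, and we have just shown that

$$p^2\|M\|_F^2\le CV.\tag{12}$$

So (5) implies (4). □

## Appendix B. Monotonicity controls the conditional variance

We prove Theorem 2. From App. A we use only the two standard facts and Part 1.

**Reductions.** By changing the signs of rows of $P$, we may assume that $f$ is nondecreasing in every coordinate. Replace $f$ by

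$$x\mapsto\varepsilon+(1-\varepsilon)\,\mathbb Ef\big(\sqrt{1-\varepsilon^2}\,x+\varepsilon Z\big).$$

This function is nondecreasing, takes values in $[\varepsilon,1]$, and has bounded derivatives of all orders. As $\varepsilon\to0$ it converges to $f$ in Gaussian $L^2$, and both sides of (5) converge. It therefore suffices to treat such smooth functions, with constants independent of $\varepsilon$.

### B.1. Revealing the router gradually

Let $(B_t)_{0\le t\le1}$ be a standard Brownian motion in $\mathbb R^{E\times d}$ with $B_1=P$. Write $\mathbb E_t$ for conditional expectation at time $t$, and put $s=1-t$. The processes $z_i=B_th_i$ are standard Brownian motions with cross-variation $\rho_{ij}I\,dt$. With $f_i=f(z_i(1))$, define the bounded martingales

$$p_i=\mathbb E_tf_i,\qquad a_i=\mathbb E_t\nabla f(z_i(1)),\qquad b_i=\mathbb E_t\nabla^2f(z_i(1)),$$

$$q_{ij}=\mathbb E_t[f_if_j],\qquad x_{ij}=\mathbb E_t[f_j\nabla f(z_i(1))].$$

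Itô's formula gives

$$dp_i=\langle a_i,dz_i\rangle,\qquad da_i=b_i\,dz_i,\qquad dq_{ij}=\langle x_{ij},dz_i\rangle+\langle x_{ji},dz_j\rangle.$$

Monotonicity enters only through the coordinatewise inequalities

$$0\le x_{ij}\le a_i.\tag{13}$$

Conditionally on time $t$, put $g_i(Z)=f(z_i(t)+\sqrt sZ)$. Gaussian integration by parts gives $\pi_1g_i=\sqrt s\langle a_i,Z\rangle$ and $\|\pi_2g_i\|_2^2=s^2|b_i|^2/2$. Since $\|g_i\|_2^2\le p_i$,

$$s^2|b_i|^2\le2p_i\le2.\tag{14}$$

Define $y_{ij}$ by

$$x_{ij}-p_ja_i=\rho_{ij}\,s\,b_ia_j+\rho_{ij}^2\,y_{ij}.\tag{15}$$

When $\rho_{ij}=0$, the left side vanishes by independence, and we set $y_{ij}=0$.

### B.2. A supermartingale for each pair of tokens

**Lemma 4 (Pair supermartingales).** *For each ordered pair $(i,j)$ with $\rho=\rho_{ij}\ne0$, including $i=j$, there is a bounded continuous process $Y$ with*

$$dY=-\delta\,dt+\langle\xi,dz_i\rangle+\langle\xi',dz_j\rangle$$

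*such that*

$$Y(1)\ge0,\qquad Y(0)\le Cq(|\rho|),\qquad|y_{ij}|^2+|\xi|^2+|\xi'|^2\le C\delta.$$

**Proof.** *Step 1: a process defined for every $\rho\neq0$.* Put

$$\Delta=|x_{ij}|^2+|x_{ji}|^2+p_j|a_i|^2+p_i|a_j|^2,\qquad J=q_{ij}^2+p_ip_j(p_i+p_j).$$

By Itô's formula, the drift of $J$ is

$$\Delta+2\rho\langle x_{ij},x_{ji}\rangle+2\rho(p_i+p_j)\langle a_i,a_j\rangle.$$

Define

$$Y^*=\begin{cases}6q_{ij}-J,&\rho>0,\\6p_ip_j-J,&\rho<0.\end{cases}$$

By (13), $0\le\langle x_{ij},x_{ji}\rangle\le\langle a_i,a_j\rangle$. The process $q_{ij}$ has no drift, and $p_ip_j$ has drift $\rho\langle a_i,a_j\rangle$. So in both cases the drift of $Y^*$ is at most $-\Delta$.

The coefficient of $dz_i$ in $dY^*$ is

$$(6\cdot\mathbf 1_{\rho>0}-2q_{ij})\,x_{ij}+(6\cdot\mathbf 1_{\rho<0}-2p_i-p_j)\,p_ja_i.$$

Its squared norm is at most $C\Delta$, and the same holds for the coefficient of $dz_j$. At the endpoints,

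$$Y^*(1)=f_if_j(6-f_if_j-f_i-f_j)\ge0,\qquad Y^*(0)\le6q(|\rho|).$$

Taking expectations gives

$$\mathbb E\int_0^1\Delta\,dt\le6q(|\rho|).\tag{16}$$

*Step 2: the case $|\rho|>1/3$.* By (14) and (15),

$$|y_{ij}|\le9\big(|x_{ij}|+p_j|a_i|+\sqrt{2p_i}\,|a_j|\big).$$

Hence $|y_{ij}|^2\le C\Delta$, and $Y=Y^*$ has the required properties.

*Step 3: the total size of $y_{ij}$ when $0<|\rho|\le1/3$.* All integrals below are with respect to time. We claim that $A_t=\mathbb E_t\int_t^1|y_{ij}|^2$ satisfies

$$0\le A_t\le3,\qquad A_0\le Cq(|\rho|).\tag{17}$$

By Mehler's formula,

$$U:=\frac{q_{ij}-p_ip_j-\rho s\langle a_i,a_j\rangle}{\rho^2}=\sum_{n\ge2}\rho^{n-2}\langle\pi_ng_i,\pi_ng_j\rangle.$$

For $n\ge2$ we have $|\rho|^{n-2}\le\min\{1,9\cdot3^{-n}\}$. Cauchy–Schwarz and (6) with $r=1/3$ therefore give

$$|U|\le\min\{1,\ 9(p_ip_j)^{3/4}\}.\tag{18}$$

Also $U(1)=0$, and by Itô's formula and (15),

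$$dU=\langle y_{ij},dz_i\rangle+\langle y_{ji},dz_j\rangle-s\langle b_i,b_j\rangle\,dt.$$

The quadratic variation of $U$ grows at rate $|y_{ij}|^2+|y_{ji}|^2+2\rho\langle y_{ij},y_{ji}\rangle\ge\frac23|y_{ij}|^2$. Applying Itô's formula to $U^2$ on $[t,1]$ yields

$$A_t\le3\,\mathbb E_t\int_t^1|U|\,s\,|b_i||b_j|.\tag{19}$$

The nonnegative process $p_i^2+s|a_i|^2$ has drift $s|b_i|^2$ and ends at $f_i^2\le1$. Hence $\mathbb E_t\int_t^1s|b_i|^2\le1$, and likewise for $j$. With $|U|\le1$ and Cauchy–Schwarz, (19) gives $A_t\le3$.

To bound $A_0$, consider $K=s\,p_j^{3/2}|a_i|^2$, recalling that $p_j\ge\varepsilon$. Its drift is

$$-p_j^{3/2}|a_i|^2+s\Big[p_j^{3/2}|b_i|^2+\tfrac38p_j^{-1/2}|a_i|^2|a_j|^2+3\rho\,p_j^{1/2}\langle b_ia_i,a_j\rangle\Big].$$

Put $v=p_j^{3/4}|b_i|$ and $w=p_j^{-1/4}|a_i||a_j|$. Since $3|\rho|\le1$, the bracket is at least $v^2+\frac38w^2-vw\ge\frac13v^2$. As $K(1)=0\le K(0)$, it follows that

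$$\mathbb E\int_0^1s\,p_j^{3/2}|b_i|^2\le3\,\mathbb E\int_0^1p_j|a_i|^2.$$

The same holds with $i$ and $j$ exchanged. Using (19), (18) and then (16),

$$A_0\le\tfrac{27}2\,\mathbb E\int_0^1s\big(p_j^{3/2}|b_i|^2+p_i^{3/2}|b_j|^2\big)\le\tfrac{81}2\,\mathbb E\int_0^1\Delta\le243\,q(|\rho|).$$

This proves (17).

*Step 4: the process $Y$ when $0<|\rho|\le1/3$.* The bounded variable $\int_0^1|y_{ij}|^2$ depends only on the restriction of $B$ to the span of $h_i,h_j$. That restriction is independent of the rest of $B$. By the martingale representation theorem, there are predictable processes $\zeta,\zeta'$ with

$$dA=-|y_{ij}|^2dt+\langle\zeta,dz_i\rangle+\langle\zeta',dz_j\rangle.$$

Take $Y=8A-A^2$. Then $\xi=(8-2A)\zeta$ and $\xi'=(8-2A)\zeta'$, and

$$\delta=(8-2A)|y_{ij}|^2+|\zeta|^2+|\zeta'|^2+2\rho\langle\zeta,\zeta'\rangle\ge2|y_{ij}|^2+\tfrac23\big(|\zeta|^2+|\zeta'|^2\big).$$

Since $Y(1)=0$ and $Y(0)\le8A_0$, the lemma follows from (17). ■

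### B.3. From pairs to the Laplace transform

**Aggregation over pairs.** The Gram matrix $(\rho_{ij})$ has operator norm $N\tau$, and $\operatorname{avg}_j\rho_{ij}^2=h_i^\top Mh_i\le\tau$. So for any vectors $v_i,v_{ij}\in\mathbb R^E$,

$$|\operatorname{avg}_iv_ih_i^\top|^2\le\tau\operatorname{avg}_i|v_i|^2,\qquad|\operatorname{avg}_{ij}\rho_{ij}^2v_{ij}h_i^\top|^2\le\tau^2\operatorname{avg}_{ij}\rho_{ij}^2|v_{ij}|^2.\tag{20}$$

The second inequality follows from the first and Cauchy–Schwarz in $j$. By symmetry it also holds with $h_j^\top$ in place of $h_i^\top$.

The conditional mean and variance of $S$ are $S_t=\operatorname{avg}_ip_i$ and $W_t=\operatorname{avg}_{ij}(q_{ij}-p_ip_j)$. With $D=\operatorname{avg}_ia_ih_i^\top$, they satisfy

$$dS_t=\langle D,dB\rangle,\qquad dW_t=-|D|^2dt+\langle\Gamma,dB\rangle,$$

where, by (15),

$$\Gamma=2\operatorname{avg}_{ij}(x_{ij}-p_ja_i)h_i^\top=2s\operatorname{avg}_ib_i(Dh_i)h_i^\top+2\operatorname{avg}_{ij}\rho_{ij}^2y_{ij}h_i^\top.$$

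We have $\operatorname{avg}_i|Dh_i|^2=\operatorname{tr}(DMD^\top)\le\tau|D|^2$. Thus (14) and (20) give

$$|\Gamma|^2\le C\tau^2\big(|D|^2+\operatorname{avg}_{ij}\rho_{ij}^2|y_{ij}|^2\big).\tag{21}$$

Take $Y_{ij},\delta_{ij},\xi_{ij},\xi'_{ij}$ from Lemma 4, and set them to zero when $\rho_{ij}=0$. Define

$$R=W+\operatorname{avg}_{ij}\rho_{ij}^2Y_{ij},\qquad\bar\delta=|D|^2+\operatorname{avg}_{ij}\rho_{ij}^2\delta_{ij}.$$

Then $R$ is bounded and $dR=-\bar\delta\,dt+\langle\Xi,dB\rangle$, where

$$\Xi=\Gamma+\operatorname{avg}_{ij}\rho_{ij}^2\big(\xi_{ij}h_i^\top+\xi'_{ij}h_j^\top\big).$$

By Lemma 4, (20) and (21), there is an absolute constant $\kappa$ such that

$$|D|\le\bar\delta^{1/2},\qquad|\Gamma|\le\kappa\tau\bar\delta^{1/2},\qquad|\Xi|\le\kappa\tau\bar\delta^{1/2}.\tag{22}$$

By Lemma 4 and (8) with $a=1$,

$$R_1\ge0,\qquad R_0\le V+C\operatorname{avg}_{ij}\rho_{ij}^2q(|\rho_{ij}|)\le C\big(V+p^2\|M\|_F^2\big).\tag{23}$$

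**Combining.** Suppose $4\kappa\tau|\lambda|\le1$, and set

$$\Theta^\pm_t=\lambda(S_t-p)+\tfrac12\lambda^2W_t\pm2\kappa\tau|\lambda|^3R_t.$$

The coefficient of $dB$ in $d\Theta^\pm$ is $\lambda D+H^\pm$, where $H^\pm=\frac12\lambda^2\Gamma\pm2\kappa\tau|\lambda|^3\Xi$. By (22), $|H^\pm|\le\kappa\tau\lambda^2\bar\delta^{1/2}$.

In Itô's formula for $\exp\Theta^\pm$, the two terms $\frac12\lambda^2|D|^2$ cancel. The drift is $\exp\Theta^\pm$ times

$$\mp2\kappa\tau|\lambda|^3\bar\delta+\lambda\langle D,H^\pm\rangle+\tfrac12|H^\pm|^2.$$

The last two terms together have absolute value at most $2\kappa\tau|\lambda|^3\bar\delta$. Both processes are bounded, so $\exp\Theta^+$ is a supermartingale and $\exp\Theta^-$ is a submartingale.

Since $W_1=0$ and $R_1\ge0$, we have $\Theta_1^-\le\lambda(S-p)\le\Theta_1^+$. Therefore

$$\Theta_0^-\le\log\mathbb E\exp\big(\lambda(S-p)\big)\le\Theta_0^+.$$

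Finally $\Theta_0^\pm=\frac12\lambda^2V\pm2\kappa\tau|\lambda|^3R_0$, so (23) gives (5). □

## Appendix C. The Laplace transform determines the extreme loads

### C.1. Proof of Corollary 3

By (12), $V>0$. Fix a sign, and put $X_e=\pm(S_e-p)/\sqrt V$ and $\psi(\beta)=\log\mathbb E\exp(\beta X_e)$. Estimate (4) reads

$$|\psi(\beta)-\beta^2/2|\le C\eta|\beta|^3\qquad\text{for }|\beta|\le c/\eta.\tag{24}$$

**Part (a).** Let $b$ be a large absolute multiple of $\eta$. Then (24) gives $\psi(\beta)\le\beta^2/(2(1-b\beta))$ for $0\le\beta<1/b$. The standard sub-gamma bound [2, Sec. 2.4] states that this condition implies $\Pr[X_e\ge\sqrt{2x}+bx]\le\exp(-x)$.

**Part (b).** If $\eta\to0$, the Laplace transforms converge to the standard normal one, which gives convergence in law. The upper tail bound is Markov's inequality with $\beta=x$ in (24).

For the lower bound, fix $\varepsilon\in(0,1/2)$. Let $\Pr_\beta$ be the measure with density $\exp(\beta X_e-\psi(\beta))$. If $\beta\to\infty$ and $\eta\beta\to0$, then Markov's inequality and (24) at $\beta$ and $(1\pm\varepsilon)\beta$ give

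$$\Pr\nolimits_\beta\big[|X_e-\beta|>\varepsilon\beta\big]\le2\exp\big(-\varepsilon^2\beta^2/2+C\eta\beta^3\big)\to0.\tag{25}$$

Choose $\beta=x/(1-\varepsilon)$. Undoing the change of measure on the event $|X_e-\beta|\le\varepsilon\beta$,

$$\Pr[X_e\ge x]\ge(1-o(1))\exp\big(\psi(\beta)-(1+\varepsilon)\beta^2\big)=\exp\big(-(\tfrac12+\varepsilon+o(1))\beta^2\big).$$

Letting $\varepsilon\to0$ proves (b).

**Part (c).** The upper bound follows from (a) with $x=(1+\varepsilon)\log E$ and a union bound over experts.

For the lower bound, take two experts $e\ne e'$, and let $f(z)$ be half the number of them that lie in $\operatorname{TopK}(z)$. Raising one logit either leaves the selected set unchanged, or inserts that expert and evicts one other. So $f$ is nondecreasing in $z_e$ and $z_{e'}$ and nonincreasing in the remaining coordinates. Theorem 2 therefore applies to $(S_e+S_{e'})/2$, whose mean is $p$.

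The loads are exchangeable and sum to $k$, so $\operatorname{Cov}(S_e,S_{e'})=-V/(E-1)$. The variance of $(S_e+S_{e'})/2$ is thus at most $V/2$. Set $\beta=(1-\varepsilon)\sqrt{2\log E}$, so that $\eta\beta^3\to0$. By (5) and (12),

$$\log\mathbb E\exp\big(\beta(X_e+X_{e'})\big)\le\beta^2+C\eta\beta^3=\beta^2+o(1).\tag{26}$$

Define

$$Q_e=\exp(\beta X_e-\beta^2/2)\,\mathbf 1\big[|X_e-\beta|\le\varepsilon\beta\big].$$

By (24) and (25), $\mathbb EQ_e\to1$. By (26), $\mathbb EQ_eQ_{e'}\le1+o(1)$ for $e\ne e'$. Moreover $Q_e\le E^{(1-\varepsilon)^2(1+2\varepsilon)}$, and this exponent is less than $1$, so $\mathbb EQ_e^2=o(E)$. By Cauchy–Schwarz,

$$\Pr\Big[\sum_eQ_e>0\Big]\ge\frac{(\mathbb E\sum_eQ_e)^2}{\mathbb E(\sum_eQ_e)^2}\ge1-o(1).$$

On this event $\max_eX_e\ge(1-\varepsilon)^2\sqrt{2\log E}$. Since $\varepsilon$ is arbitrary, (c) follows. □

### C.2. Why a sparsity assumption is needed

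Let $E=2$ and $k=1$. Take orthonormal vectors $v_0,\dots,v_m$ and put $\varepsilon=m^{-1/2}$. For each $1\le i\le m$, include the four tokens

$$v_i,\qquad v_i,\qquad-\frac{v_i+\varepsilon v_0}{\sqrt{1+\varepsilon^2}},\qquad-\frac{v_i-\varepsilon v_0}{\sqrt{1+\varepsilon^2}}.$$

The matrix $M$ is diagonal in this basis, and $\tau\le1/m$. Expert $1$ is selected when $\langle g,h\rangle>0$, where $g$ is the difference of the two router rows divided by $\sqrt2$. With $g_i=\langle g,v_i\rangle$,

$$S_1-\tfrac12=\frac1{4m}\sum_{i=1}^m\operatorname{sign}(g_i)\,\mathbf 1\big[|g_i|<\varepsilon|g_0|\big].$$

Hence $V=\arctan(\varepsilon)/(8\pi m)\asymp m^{-3/2}$, and $\eta\to0$. If (4) held, $(S_1-\frac12)/\sqrt V$ would converge in law to $\mathcal N(0,1)$.

However, conditionally on $g_0$ the summands are i.i.d., symmetric and bounded, and the variance of their sum tends to infinity. The central limit theorem then shows that the limit is $(|g_0|/\mathbb E|g_0|)^{1/2}Z$, with $Z$ an independent standard normal variable. This limit has fourth moment $3\pi/2\ne3$. So (4) fails for $E=2$, $k=1$, and the term $p^2\|M\|_F^2$ cannot be dropped from Theorem 2.
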